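# Random Clocks: Exact Stochastic Sampling and the Robustness Threshold of PFGM++

Claude

*Autonomous unpublished manuscript*

## Abstract

PFGM++ is a family of generative models indexed by an augmentation dimension $D$, with diffusion models as the limit $D\to\infty$. Its authors found finite $D$ to be more robust, and asked for stochastic samplers and a way to choose $D$. We address these questions for arbitrary bounded data in $\mathbb R^N$ by letting the noise level evolve at random.

A Bessel clock gives an exact continuous-time sampler that uses only the usual network. Its KL error is at most the weighted excess training loss plus the prior mismatch.

We then study networks whose output is correct up to an inverse-polynomial mean-square residual and an adversarial factor $e^{\pm\beta}$ in length. Up to logarithmic factors, sampling from such a network alone is possible exactly when $\beta\lesssim\min(D,N)^{-1/2}$. If the factor depends only on the noise level and its total size is a small constant, constant $D$ tolerates a constant residual, while every diffusion sampler can fail with an exponentially small one. Finally, suppose the network is reliable only for perturbation norms within a factor $e^{\pm w}$ of nominal, where $w\le1$ and $w^2N\gg\log N$. Then $D\approx w^{-2}$ maximizes the tolerance to length errors, up to logarithmic factors.

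## 1. Introduction

Poisson flow generative models (Xu et al., 2022) treat data as electric charges and generate samples along field lines. PFGM++ (Xu et al., 2023) places the charges in $N+D$ dimensions and recovers diffusion models as $D\to\infty$. Its central claim is that $D$ trades robustness against rigidity. Large $D$ concentrates the training inputs on thin shells, which a sampler can miss. Small $D$ spreads them over more norms than a network can handle.

That claim was supported by experiments and a heuristic argument. These leave open whether the fragility of diffusion models belongs to the model or to one particular sampler. The paper also poses two problems: to construct stochastic samplers that contain the reverse SDE as a limit, and to identify the best $D$ from the behavior of errors.

We approach all three questions by making the augmented radius $r$, which serves as the sampler's clock, random. Brownian fluctuations of the clock cancel exactly the effect of Brownian noise in the data coordinates. Poisson fluctuations hide errors in the length of the field, even adversarial ones. The bounds are governed by one number, which we call the *rigidity*:

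$$
\mathcal I=\frac{2ND}{N+D+2}.
$$

It is the Fisher information that a perturbation carries about $\log r$. It equals $2N$ for diffusion models, and $\frac23\min(N,D)\le\mathcal I\le2\min(N,D)$ when $N,D\ge2$.

For data supported in the unit ball, we prove the following. **(1)** PFGM++ has an exact continuous-time stochastic sampler whose KL error is controlled by the training loss (Sec 3). **(2)** This sampler tolerates injected noise and length errors that depend only on $r$, with bounds independent of $N$ (Sec 4.1). **(3)** No sampler that sees only a diffusion network has such a guarantee for length errors (Sec 4.2). **(4)** For adversarial length errors and an inverse-polynomial residual, the threshold is $\mathcal I^{-1/2}$ up to logarithms, and polynomially many network calls attain it (Sec 5). **(5)** For networks with a limited range of reliable norms, this identifies a near-optimal $D$ (Sec 5.2).

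## 2. Background and Related Works

**PFGM++.** Throughout, $N\ge2$ and $Y\sim p$ lies in the unit ball of $\mathbb R^N$. Write $r=\sigma\sqrt D$ and $s=\log r$. The perturbation kernel is

$$
k_r(u)\propto r^D\,(|u|^2+r^2)^{-(N+D)/2}.
$$

It is the law of $U=\tau Z$, where $Z$ is standard Gaussian and $\tau=r/\chi_D$ is independent of $Z$. For $D=\infty$, set $\tau=\sigma$ and read $r$ as $\sigma$. Let $p_r$ be the density of $X=Y+U$. The PFGM++ objective is minimized by

$$
f(x,r)=\frac{x-m(x,r)}{\sigma},\qquad m(x,r)=\mathbb E[Y\mid X=x].
$$

The original sampler solves $dx/ds=\sigma f$ from the prior $k_{r_{\max}}$ down to $r_{\min}$.

A *network* is any measurable $\hat f$ with $|\hat f(x,r)|\le3(|x|+1)/\sigma$. Clipping enforces this bound without increasing any error considered below. The excess training loss at level $r$ is $\mathbb E_{p_r}|\hat f-f|^2$.

**Stochastic samplers.** For diffusion models, the training loss bounds the KL error of the reverse SDE (Song et al., 2021; Chen et al., 2023). For Student-$t$ noise, Pandey et al. (2024) and Wakatsuki & Shimazaki (2026) study SDEs with a deterministic clock and state-dependent noise. Zhou et al. (2026) give convergence guarantees for flow matching from non-Gaussian sources. We know of no earlier dimension-free KL bound from the PFGM++ loss alone.

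The link between $k_r$ and Bessel processes is classical (Molchanov & Ostrovskii, 1969; Caffarelli & Silvestre, 2007). First hitting models (Ye et al., 2022) also use Poisson kernels and random stopping. They learn the drift of a Doob transform, which is a different regression target from $f$.

**Robustness and lower bounds.** Ning et al. (2024) report systematic errors in the length of diffusion network outputs during sampling. Kadkhodaie et al. (2026) show that blind denoisers avoid mismatch with the noise schedule when the data have low intrinsic dimension. Our results need no such assumption. Our lower bound uses an idea also found in Xun & Price (2026): an $L^2$-accurate network may follow different fields on disjoint typical sets.

## 3. Bessel Clocks: An Exact Stochastic Sampler

### 3.1 Identities of the perturbation kernel

**Lemma 1.** *For every $D\in(0,\infty]$,*

$$
\partial_sp_r=-\nabla\!\cdot(\sigma fp_r),\qquad
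\sigma^2\Delta p_r=\partial_sp_r-\tfrac1D\,\partial_s^2p_r. \tag{1}
$$

*Moreover, $\|\partial_sp_r\|_1\le\sqrt{\mathcal I}$, $\|\partial_s^2p_r\|_1\le2\mathcal I$ and $\mathrm{KL}(p_r\|k_r)\le1/(2\sigma^2)$. If $D\ge1$, then $\|\sigma^2\Delta p_r\|_1\le4\sqrt{\mathcal I}$.*

The proof is in Appendix A.1. At $D=\infty$, Eq. (1) says that the field undoes added noise. At finite $D$, the term $\partial_s^2p_r/D$ remains. Brownian motion of $s$ produces exactly the term needed to cancel it.

### 3.2 The sampler and its likelihood bound

Start at $r_0=r_{\max}$ with $X_0\sim k_{r_{\max}}$. With independent Brownian motions $W$ and $B$, run

$$
ds_t=b\,dt+\sqrt{2/D}\;dW_t,\qquad
dX_t=-\gamma\,\sigma_t\hat f(X_t,r_t)\,dt+\sqrt2\,\sigma_t\,dB_t. \tag{2}
$$

Stop at rate $\kappa$ and output $X$. The table gives the coefficients and a weight $G$ used in the analysis.

| Zone | $b$ | $\gamma$ | $\kappa$ | $G$ |
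|---|---|---|---|---|
| $r>r_{\max}$ | $-1$ | $0$ | $0$ | $(r_{\max}/r)^D$ |
| $r_{\min}\le r\le r_{\max}$ | $-1$ | $2$ | $0$ | $1$ |
| $r<r_{\min}$ | $0$ | $3$ | $D$ | $(r/r_{\min})^D$ |

Within each zone, $r_t$ is a time-changed Bessel process. Setting $D=\infty$ in the middle zone gives the usual reverse SDE. The target is the early-stopped law

$$
\bar p=\int_0^{r_{\min}}D\,(r/r_{\min})^D\,p_r\,\frac{dr}r,
$$

which converges weakly to $p$ as $r_{\min}\to0$. For an error field $\eta$, define

$$
L(\eta)=\int_0^\infty\frac{\gamma^2G}{4}\;\mathbb E_{p_r}|\eta(X,r)|^2\,\frac{dr}r .
$$

**Theorem 1.** *For $0<D<\infty$, the output law $\hat p$ of (2) satisfies*

$$
\mathrm{KL}(\bar p\,\|\,\hat p)\le L(\hat f-f)+\frac1{2\sigma_{\max}^2}.
$$

*If $\hat f=f$ and $X_0\sim p_{r_{\max}}$, the output law is exactly $\bar p$.*

*Proof sketch.* By Eq. (1), the exact process has occupation density $G(r)p_r(x)$. Thus, averaged over its visits to each level, it sees the training distribution. Girsanov's theorem then gives the bound. The full proof is in Appendix A.2.

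On $[r_{\min},r_{\max}]$, the weight $\gamma^2G/4$ equals $1$ for every $D$. The alignment $r=\sigma\sqrt D$ of Xu et al. (2023) therefore carries over the likelihood weighting of diffusion models exactly.

Among samplers of this form that preserve the training distributions, both the kernel and the random clock are forced. The case $p=\delta_0$ already shows this.

**Proposition 1.** *Let $k$ be a radial probability density whose Fourier transform is $C^2$ away from $0$. Suppose that, on an interval of $s$, the function $G(s)e^{-Ns}k(e^{-s}x)$ solves the stationary Fokker–Planck equation of*

$$
ds=b\,dt+\sqrt{2A}\,dW,\qquad dX=-\gamma X\,dt+\sqrt{2a}\,dB,
$$

*where $G>0$, $a>0$, $A\ge0$, $b$ and $\gamma$ are smooth functions of $s$. Then $k$ is a rescaled PFGM++ kernel with $D\in(0,\infty]$, and $A>0$ unless $D=\infty$.*

The proof is in Appendix A.3.

## 4. Separating Finite $D$ from Diffusion Models

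We now split the network's error into a scalar *gain* $g>0$ and a *residual* $\eta$:

$$
\hat f(x,r)=g(x,r)\,\big(f(x,r)+\eta(x,r)\big). \tag{3}
$$

The sampler knows neither. A gain of $1+\beta$ can add about $\beta^2N$ to the excess loss, so Theorem 1 alone would require $\beta\ll N^{-1/2}$.

### 4.1 Dimension-free robustness at finite $D$

**Theorem 2.** *Let $1\le D<\infty$, and let the gain in (3) be a function $g(r)\in(0,2]$. Suppose also that noise is injected into (2), changing the coefficient of $dB_t$ to $\sqrt{2+\alpha(r_t)^2}\,\sigma_t$, with $\alpha$ bounded and continuous. Then*

$$
\mathrm{TV}(\bar p,\hat p)\le\sqrt{2L(\eta)}+\frac1{2\sigma_{\max}}
+\sqrt{\mathcal I}\int_0^\infty G\,\Big(\tfrac32|g-1|+\alpha^2\Big)\frac{dr}r .
$$

*Proof sketch.* Both perturbations change the Fokker–Planck equation by terms that Lemma 1 bounds in $L^1$. We discard a set of paths whose probability is at most this imbalance. The remaining paths have occupation density at most $Gp_r$, so the training loss still controls the residual. See Appendix A.4.

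Since $\mathcal I\le2D$, the bound is independent of $N$.

Lemma 1 also applies to the original ODE, integrated exactly with the exact field. Injecting $\mathcal N(0,\alpha_j^2\sigma_j^2\,\mathrm{Id})$ at levels $r_j$, starting from $p_{r_{\max}}$, changes its output by at most $\sqrt{\mathcal I}\sum_j\alpha_j^2$ in total variation. Indeed, each injection moves $p_{r_j}$ by at most $\frac14\alpha_j^2\|\sigma_j^2\Delta p_{r_j}\|_1$, and later steps cannot increase total variation.

### 4.2 A lower bound for every sampler

A network may be accurate only for some perturbation norms. For $w\in(0,\infty]$, define the residual on a window of norms by

$$
\mathcal E_w(r)=\mathbb E\Big[|\eta(Y+U,r)|^2\;;\;e^{-w}\le\frac{|U|}{\sigma\sqrt N}\le e^{w}\Big].
$$

Thus $\mathcal E_\infty$ is the ordinary mean-square residual. Below, $c$ and $C$ denote positive universal constants.

**Theorem 3.** *There is a law $q$ on the unit ball, with $|Y|\to\frac12$ in probability as $N\to\infty$, with the following property. For every $D\in(0,\infty]$ and $\beta\in(0,1]$, a single network has the form (3) both for $\delta_0$ and for $q$. In both representations,*

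$$
1\le g\le1+\beta,\qquad\int_0^\infty\sup_x\,(g-1)\,\frac{dr}r\le\beta,
$$

*and for every $r>0$,*

$$
\mathcal E_{\beta/1000}(r)\le C\sigma^{-2}e^{-c\beta N},\qquad
\mathcal E_\infty(r)\le C(N+\sigma^{-2})\,e^{-c\beta^2\mathcal I}\ \text{ if }D\ge5 .
$$

*If $D=\infty$, the gain depends on $r$ only.*

*Proof sketch.* At low noise, the two perturbed laws occupy different shells, so one network can be correct for both. At high noise the shells overlap, but the two fields are then parallel and nearly equal in length. See Appendix A.5.

A sampler that sees only this network has the same output law for $\delta_0$ and $q$. Its $W_1$ error is therefore at least $\frac14-o(1)$ for one of them, however many calls it makes.

Now fix a small constant $\beta$ and consider gains $g(r)\le2$ with $\int|g-1|\,dr/r\le\beta$. **Every diffusion sampler fails on some data distribution, even with a residual exponentially small in $N$. PFGM++ has total variation error at most $\sqrt{2L(\eta)}+3\beta\sqrt D+1/(2\sigma_{\max})$ on every data distribution.**

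## 5. Locating the Sweet Spot

Call $\hat f$ a *$(\beta,\delta,w)$-network for $p$* if (3) holds with $|\log g|\le\beta$ and $\mathcal E_w(r)\le\delta^2$ for all $r\in[r_{\min},r_{\max}]$. The gain may now depend on $x$ arbitrarily.

### 5.1 Absorbing adversarial gains with a Poisson clock

Let $T=\log(r_{\max}/r_{\min})$. Choose an integer $K$ and a step size $\ell$, and set $\theta=T/K$ and $r_j=r_{\max}e^{-j\theta}$. Draw $x\sim k_{r_{\max}}$. In phase $j=1,\dots,K$, repeat these steps:

1. Evaluate $v=\hat f(x,r_j)$.
2. With probability $\ell/(\ell+\theta\|v\|_1)$, end the phase.
3. Otherwise, choose $i$ with probability $|v_i|/\|v\|_1$ and subtract $\ell\sigma_j\operatorname{sign}(v_i)$ from $x_i$.

Output $x$ after phase $K$. Each phase follows a frozen field, with stochastic rounding, for an exponential time of mean $\theta$.

The moves are the Markov chain form of the upwind scheme (Delarue & Lagoutière, 2011). Reading off an exit law from a flow balance also underlies GFlowNets (Bengio et al., 2021).

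**Theorem 4.** *Let $D\in[2,\infty]$, $T\ge1$, $\varepsilon\in(0,1)$ and $\sigma_{\max}\ge1/\varepsilon$. Take $K=\lceil T^2\mathcal I/\varepsilon\rceil$ and $\ell=\varepsilon/(NT)$, and halt after at most $4N^2T^2/\varepsilon^2$ calls. For every $(\beta,\delta,\infty)$-network with*

$$
\beta\le\frac{\varepsilon^{3/2}}{T\sqrt{\mathcal I}},\qquad
\delta\le\frac{\varepsilon^2}{N^{3/2}T^2},
$$

*the output is within $6\varepsilon$ of $p_{r_{\min}}$ in total variation.*

*Proof sketch.* The gain cancels in step 3. It changes only the odds of ending a phase, which happens $K$ times, so its KL cost is at most $K\beta^2$. Freezing the field costs $O(T^2\mathcal I/K)$ in total variation. See Appendix A.6.

### 5.2 The tolerance as a function of $D$

Fix $a\ge2$, and set $\sigma_{\max}=N^a$ and $\sigma_{\min}=\delta=N^{-a}$. Call $\beta\in[0,1]$ *tolerable* if some sampler, given only access to the network, comes within $0.1$ of $p_{r_{\min}}$ in total variation for every $p$ and every $(\beta,\delta,w)$-network. Let $\beta^*(D,w)$ be the supremum of the tolerable values, or $0$ if there are none.

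**Theorem 5.** *Let $D\in[2,\infty]$ and $w\in[N^{-1/2},1]\cup\{\infty\}$. For large $N$, with constants depending only on $a$:*

*(a) $\beta^*(D,w)\le C\min\{w,\sqrt{\log N/\mathcal I}\}$.*

*(b) If $\mathcal I\ge Cw^{-2}\log N$, then $\beta^*(D,w)\ge c/(\sqrt{\mathcal I}\log N)$, attained with $O(N^2\log^2N)$ calls.*

*(c) If $D\le w^{-2}$, there is a $(0,0,w)$-network for $\delta_0$ on which the original ODE ends at distance at least $\frac12$ from the data with probability at least $c$.*

The proof is in Appendix A.7. For $w=\infty$, the condition in (b) is empty, so **the tolerance is $\min(D,N)^{-1/2}$ up to logarithmic factors.**

For finite $w$ with $N\ge Cw^{-2}\log N$, the choice $D\asymp w^{-2}\log N$ tolerates gains of size $cw/\log^{3/2}N$. No $D\ge2$ and no sampler tolerates more than $Cw$. Much larger $D$ is worse for every sampler, and $D\le w^{-2}$ breaks the original one. In this error model, the sweet spot is set by the range of norms that the network can handle, and it depends on $N$ only logarithmically.

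## 6. Conclusion and Future Directions

Random clocks give PFGM++ an exact stochastic sampler and a likelihood bound. They also turn its robustness claim into a threshold that holds against all samplers.

The results have limits. Theorems 1 and 2 are in continuous time. Theorem 5 leaves logarithmic gaps, and its failure at small $D$ concerns only the original ODE. The advantage of finite $D$ is proved for gains and isotropic noise. We claim none for general weight quantization or large Euler steps. The lower bound excludes side information: a data coordinate known to be constant could be used to measure the gain.

We report no experiments, and measuring $w$ and $\beta$ on trained networks is a natural next step. It also remains open whether one sampler can tolerate both adversarial gains and a constant residual.

# Appendix

## A. Proofs

### A.1 Proof of Lemma 1

Scaling gives $\partial_sk_r=-\nabla\cdot(uk_r)$. Convolving with $p$ gives the first identity.

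For finite $D$, put $n=N+D$ and $V=r^2/(|u|^2+r^2)$. Differentiation gives

$$
\partial_s\log k_r=D-nV,\qquad
\partial_s^2\log k_r=-2nV(1-V),\qquad
r^2\Delta k_r=nV\big(D+2-(n+2)V\big)k_r .
$$

Hence $r^2\Delta k_r+\partial_s^2k_r-D\,\partial_sk_r=0$, which gives the second identity. For $D=\infty$, it is the heat equation.

Under $k_r$ we have $V\sim\mathrm{Beta}(D/2,N/2)$, so $\partial_s\log k_r$ has mean $0$ and variance $\mathcal I$. For $D=\infty$ it equals $|u|^2/\sigma^2-N$, with variance $2N$. In both cases, $\partial_s^2\log k_r$ is nonpositive with mean $-\mathcal I$. Thus $\|\partial_sk_r\|_1\le\sqrt{\mathcal I}$ and $\|\partial_s^2k_r\|_1\le2\mathcal I$, and convolution preserves these bounds. For $D\ge1$, the inequality $\mathcal I\le2D$ gives $\sqrt{\mathcal I}+2\mathcal I/D\le4\sqrt{\mathcal I}$.

Finally, $\mathbb E\tau^{-2}=\sigma^{-2}$. Joint convexity of KL gives $\mathrm{KL}(p_r\|k_r)\le\mathbb E[|Y|^2/(2\tau^2)]\le1/(2\sigma^2)$. ∎

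### A.2 Proof of Theorem 1

We use a standard comparison principle and include its proof.

**Lemma 2.** *Let $\mathcal Au=\sum_ia_i\partial_i^2u+v\cdot\nabla u-\kappa u$ on $\mathbb R^d$. Assume the $a_i$ are continuous and positive, and that $v$ and $\kappa\ge0$ are measurable and locally bounded. Let $\mu$ be a probability measure. Suppose $\rho\ge0$ is locally bounded and $\mathcal A^*\rho+\mu\le0$ in distributions. Then the killed diffusion started from $\mu$ has expected occupation measure at most $\rho$.*

*Proof.* Fix a ball $\Omega$ and a bounded measurable $\varphi\ge0$. The Dirichlet problem $\mathcal Au=-\varphi$, $u|_{\partial\Omega}=0$, has a solution in $W^{2,d+1}(\Omega)$ (Gilbarg & Trudinger, 2001, Theorem 9.15). Itô's formula holds for such functions (Krylov, 1980, §2.10). So $u(z)$ is the expected integral of $\varphi$ along the path from $z$, until exit or killing.

Let $\Phi$ be smooth and convex, with $\Phi=0$ near $0$ and $0\le\Phi'\le1$. Then $\Phi(u)$ has compact support in $\Omega$, and

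$$
\mathcal A\Phi(u)\ge\Phi'(u)\,\mathcal Au+\kappa\big(u\Phi'(u)-\Phi(u)\big)\ge-\varphi .
$$

By mollification, $\Phi(u)$ is an admissible test function. Hence

$$
\int\Phi(u)\,d\mu\le-\int\rho\,\mathcal A\Phi(u)\le\int\rho\varphi .
$$

Let $\Phi(t)\uparrow t$ for $t\ge0$, and then let $\Omega\uparrow\mathbb R^d$. ∎

With $\hat f=f$, the generator of (2) on $(x,s)$ is

$$
\mathcal A=\tfrac1D\partial_s^2+b\,\partial_s+\sigma^2\Delta-\gamma\sigma f\cdot\nabla-\kappa .
$$

Put $\rho=Gp_r$ and $F=G'/D-bG$, where primes denote $s$-derivatives. The function $G$ is continuous. From the top zone to the bottom, $F$ equals $0$, $1$ and $G$. By Eq. (1),

$$
\begin{aligned}
\mathcal A^*\rho
&=\partial_s\big(Fp_r+\tfrac GD\partial_sp_r\big)+G\big(\partial_sp_r-\tfrac1D\partial_s^2p_r\big)-\gamma G\,\partial_sp_r-\kappa Gp_r\\
&=(F'-\kappa G)\,p_r+\big(F+G'/D+G-\gamma G\big)\,\partial_sp_r .
\end{aligned}
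$$

The last bracket vanishes in each zone, and $F'-\kappa G=-\delta_{s_{\max}}$. Thus

$$
\mathcal A^*\rho+\mu=0,\qquad \mu=p_{r_{\max}}\otimes\delta_{s_{\max}}. \tag{4}
$$

Without stopping, the clock would spend infinite time below $r_{\min}$, so it stops almost surely. Given the clock, $X$ has a drift of linear growth and does not explode.

Start the process from $\mu$. By Lemma 2, its stopped law is at most $\kappa\rho$. Both have mass one, so they are equal. The $x$-marginal is $\bar p$.

Now condition on the clock path and its stopping time. Then $\sigma_t$ is bounded above and below, and the exact and learned drifts both have linear growth. The two equations therefore have unique weak solutions, and Girsanov's theorem applies. After averaging over the clock, the KL divergence between the path laws is

$$
\mathrm{KL}(p_{r_{\max}}\|k_{r_{\max}})+\mathbb E\int\frac{\gamma^2}4\,|\hat f-f|^2(X_t,r_t)\,dt ,
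$$

with the expectation taken under the exact process. Lemma 1 bounds the first term, and Lemma 2 bounds the second by $L(\hat f-f)$. Data processing completes the proof. ∎

### A.3 Proof of Proposition 1

Write $h=e^{-Ns}k(e^{-s}x)$. Since $\nabla\cdot(xh)=-\partial_sh$, the equation is

$$
\partial_s^2(AGh)-\partial_s(bGh)+aG\Delta h-\gamma G\,\partial_sh=0 .
$$

Take the Fourier transform in $x$, writing $\hat k(\xi)=\phi(|\xi|)$. At $\xi=0$ we get $(AG)''-(bG)'=0$. Fix $s$, and put $t=e^s|\xi|$ and $\vartheta=t\,d/dt$. For some constant $B$,

$$
A\,\vartheta^2\phi+B\,\vartheta\phi=ae^{-2s}t^2\phi\qquad(t>0).
$$

If $A=0$, then $B\ne0$ and $\phi$ is Gaussian.

If $A>0$, put $D=-B/A$ and $\lambda^2=ae^{-2s}/A$. The solutions are $t^{D/2}$ times linear combinations of the modified Bessel functions $K_{|D|/2}(\lambda t)$ and $I_{|D|/2}(\lambda t)$. Boundedness excludes the second. The condition $\phi(0+)=1$ then forces $D>0$ and fixes the constant.

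By Eq. (1), the transform of the PFGM++ kernel with this $D$ and radius $\lambda$ satisfies the same equation and conditions. So it equals $\phi$. ∎

### A.4 Proof of Theorem 2

Consider the process with gain $g$, injected noise $\alpha$ and no residual, started from $\mu$. Its generator $\tilde{\mathcal A}$ satisfies, by Eq. (4),

$$
\tilde{\mathcal A}^*\rho+\mu=R,\qquad
R=G\big(-\gamma(g-1)\,\partial_sp_r+\tfrac12\alpha^2\sigma^2\Delta p_r\big).
$$

Since $R$ integrates to zero in $x$ and $\gamma\le3$, Lemma 1 gives

$$
\|R_+\|_1=\tfrac12\|R\|_1\le\sqrt{\mathcal I}\int G\,\big(\tfrac32|g-1|+\alpha^2\big)\,ds .
$$

Let an *alarm* ring at the locally bounded rate $R_+/\rho$, without affecting the motion. Apply Lemma 2 to $\tilde{\mathcal A}-R_+/\rho$. The occupation measure before the alarm is at most $\rho$, so the alarm rings with probability at most $\|R_+\|_1$.

The output measure on the event of no alarm is at most $\bar p$ and has mass at least $1-\|R_+\|_1$. Therefore, for every measurable set $E$,

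$$
\mathbb P(\text{no alarm, output}\in E)\ge\bar p(E)-\|R_+\|_1 .
$$

Give the actual sampler the same alarm rate. Apply Girsanov's theorem as in Appendix A.2, up to the alarm or the stopping time. Since $g\le2$, the KL divergence between the two stopped path laws is at most $4L(\eta)+1/(2\sigma_{\max}^2)$. Pinsker's inequality transfers the last display to the actual sampler, at a cost of at most $\sqrt{2L(\eta)}+1/(2\sigma_{\max})$. ∎

### A.5 Proof of Theorem 3

**Removing the window.** We have $|U|^2/(N\sigma^2)=(\chi_N^2/N)/(\chi_D^2/D)$. For $w\le1$, Chernoff bounds show that $U$ leaves the window with probability at most $4e^{-w^2\mathcal I/12}$.

If $|\log g|\le1$, the growth bound on networks gives $|\eta|\le C(|U|+1)/\sigma$. For $D\ge5$, we also have $\mathbb E|U|^4\le CN^2\sigma^4$. Cauchy–Schwarz then yields

$$
\mathcal E_\infty(r)\le\mathcal E_w(r)+C(N+\sigma^{-2})\,e^{-w^2\mathcal I/24}. \tag{5}
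$$

It therefore suffices to prove the windowed bound with $w=\beta/1000$.

**The construction.** Let $\tilde q=\mathcal N(0,v\,\mathrm{Id})$ with $v=1/(4N)$, and let $q$ be $\tilde q$ conditioned on the unit ball. Markov's inequality gives $q\le\frac43\tilde q$, so we may bound nonnegative expectations under $\tilde q$.

Let $m^q$ and $\tilde m$ be the corresponding posterior means. Splitting on the event $|Y|\le1$ gives

$$
|m^q-\tilde m|\le2\,\mathbb E_{\tilde q}\big[\,|Y|\mathbf 1_{|Y|>1}\mid X\big].
$$

By Jensen's inequality and the Gaussian tail bound,

$$
\mathbb E|m^q-\tilde m|^2\le Ce^{-cN}. \tag{6}
$$

Define the network

$$
\hat f(x,r)=\frac1\sigma\Big(x-m^q(x,r)\,\mathbf 1\big\{N\sigma^2\le16/\beta,\ |x|^2>N\sigma^2+\tfrac18\big\}\Big).
$$

**Low noise: $N\sigma^2\le16/\beta$.** Take $g=1$ for both laws. On the window,

$$
\big||U|^2-N\sigma^2\big|\le\frac{16}\beta\,(e^{2w}-1)\le\frac1{20}.
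$$

Under $\delta_0$ the indicator is then zero, so the network is exact.

Under $q$, we have $|X|^2=|U|^2+|Y|^2+2Y\cdot U$. The indicator equals one unless $|Y|^2<0.22$ or $Y\cdot U<-0.02$. On the window $|U|^2\le17/\beta$, so these events have probability at most $Ce^{-c\beta N}$. Since $|\eta|\le1/\sigma$, the claimed bound follows.

**High noise: $N\sigma^2>16/\beta$.** The network equals $x/\sigma$, which is exact for $\delta_0$. For $q$, set

$$
\psi(x)=\mathbb E_{\tilde q}\Big[\frac v{v+\tau^2}\,\mathbf 1_{\tau\ge\sigma/2}\,\Big|\,X=x\Big]\le\frac1{N\sigma^2},\qquad
g=\frac1{1-\psi},\qquad
\eta=\frac{m^q-\psi x}\sigma .
$$

Then (3) holds, and $0\le g-1\le2/(N\sigma^2)$. This implies both bounds on $g$. For $D=\infty$, $\psi=v/(v+\sigma^2)$ does not depend on $x$.

Because $\mathbb E_{\tilde q}[Y\mid X,\tau]=vX/(v+\tau^2)$, we have

$$
\tilde m-\psi X=\mathbb E_{\tilde q}[\,Y\mathbf 1_{\tau<\sigma/2}\mid X].
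$$

Under $q$, the window implies $|X|\ge e^{-w}\sigma\sqrt N-1$, and hence $|X|^2\ge N\sigma^2/2$. Conditional Jensen gives

$$
\mathbb E_{\tilde q}\big[|\tilde m-\psi X|^2;\ |X|^2\ge N\sigma^2/2\big]
\le\mathbb E_{\tilde q}\big[|Y|^2;\ \tau<\sigma/2,\ |X|^2\ge N\sigma^2/2\big].
$$

Given $\tau<\sigma/2$, the vector $X$ is Gaussian with variance $v+\tau^2<\sigma^2/3$ per coordinate. The event on the right thus requires $\chi_N^2\ge3N/2$. By Cauchy–Schwarz, the right side is at most $Ce^{-cN}$. Combining this with Eq. (6) proves the bound. ∎

### A.6 Proof of Theorem 4

Write $p_j=p_{r_j}$. In Steps 1 to 3, take $g=1$ and start from $p_0$.

Phase $j$ is the jump chain of a continuous-time process. Coordinate $i$ moves by $\mp\ell\sigma_j$ at rate $(f_i+\eta_i)_\pm/\ell$, and the phase ends at rate $1/\theta$. Let $\mathcal Q_j$ be the generator of the moves.

**Step 1: the moves approximate the flow.** Suppress $j$ in $\sigma_j$, and put $h=\ell\sigma$ and $J_i=f_ip_j$. Let $\mathbf e_i$ be the coordinate vectors. If $\eta=0$, then

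$$
\mathcal Q_j^*p_j(x)=\frac1\ell\sum_i\Big[J_i^+(x+h\mathbf e_i)-J_i^+(x)+J_i^-(x-h\mathbf e_i)-J_i^-(x)\Big].
$$

For $u\in W^{2,1}(\mathbb R)$, Kato's inequality states that $(u^+)''\ge u''\mathbf 1_{u>0}$. The measure $(u^+)''$ has total integral zero, so its total variation is at most $2\int_{u>0}|u''|$. The same holds for $u^-$ on $\{u<0\}$.

Taylor's formula along coordinate lines therefore gives

$$
\|\mathcal Q_j^*p_j-\sigma\nabla\cdot J\|_1\le\ell\sigma^2\sum_i\|\partial_i^2J_i\|_1 .
$$

Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau^2\mathrm{Id})$. Then $J_i=-\sigma^{-1}p*\mathbb E[\tau^2\partial_i\varphi_\tau]$. The third Hermite polynomial has $L^2$ norm $\sqrt6$, so

$$
\|\partial_i^2J_i\|_1\le\sqrt6\,\sigma^{-1}\,\mathbb E\tau^{-1}\le\sqrt6\,\sigma^{-2}.
$$

Restoring $\eta$ changes $\mathcal Q_j^*p_j$ by at most $2\,\mathbb E\|\eta\|_1/\ell$ in $L^1$. By Eq. (1),

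$$
\|\mathcal Q_j^*p_j+\partial_sp_j\|_1\le\sqrt6\,N\ell+2\sqrt N\delta/\ell .
$$

**Step 2: the total imbalance is small.** Define

$$
R_j=p_{j-1}+\theta\,\mathcal Q_j^*p_j-p_j .
$$

Lemma 1 gives $\|p_{j-1}-p_j-\theta\,\partial_sp_j\|_1\le\theta^2\mathcal I$. Since $\int R_j=0$,

$$
\sum_j\|(R_j)_+\|_1\le\frac12\Big(\frac{T^2\mathcal I}K+\sqrt6\,TN\ell+\frac{2T\sqrt N\delta}\ell\Big)\le3\varepsilon .
$$

**Step 3: the exit law and the number of calls.** In phase $j$, let an alarm ring at rate $(R_j)_+/(\theta p_j)$. Let $\Lambda(x)$ be the total rate of moving, ending the phase, or ringing.

Suppose the entering measure on the event of no alarm is at most $p_{j-1}$. By the definition of $R_j$, this measure plus the inflow of moves from $\theta p_j$ is at most $\Lambda\theta p_j$. Induction on the number of jumps shows that the expected measure of visits is at most $\Lambda\theta p_j$.

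The occupation measure is therefore at most $\theta p_j$. So the exit measure is at most $p_j$, and the alarm probability is at most $\|(R_j)_+\|_1$. By induction on $j$, this holds in every phase.

Each $U_i/\sigma$ is Student-$t$ with $D$ degrees of freedom. Its mean absolute value decreases in $D$ and equals $\sqrt2$ at $D=2$, so $\mathbb E\|f\|_1\le\sqrt2N$. The expected number of transitions before an alarm is thus at most

$$
K+\frac T\ell\big(\sqrt2N+\sqrt N\delta\big)\le\frac{4N^2T^2}\varepsilon .
$$

Here we used $1\le\mathcal I\le2N$, which gives $K\le2T^2\mathcal I/\varepsilon\le2N^2T^2/\varepsilon$.

By Markov's inequality, the call limit interrupts a run with no alarm with probability at most $\varepsilon$. The output is consequently within $4\varepsilon$ of $p_K$. Starting from $k_{r_{\max}}$ adds at most $\varepsilon/2$, by Lemma 1 and Pinsker's inequality.

**Step 4: the gain.** Consider a state where the chain with $g=1$ ends the phase with probability $\pi$. The gain multiplies the odds of ending by $e^\lambda$, where $\lambda=-\log g$ and $|\lambda|\le\beta\le1$. It leaves the conditional law of a move unchanged. The one-step KL divergence is

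$$
-\lambda\pi+\log(1-\pi+\pi e^\lambda)\le\pi(e^\lambda-1-\lambda)\le\pi\beta^2 .
$$

The expected sum of $\pi$ along the path is the expected number of completed phases, which is at most $K$. The chain rule bounds the path KL divergence by $K\beta^2$. Pinsker's inequality then adds at most $\beta\sqrt{K/2}\le\varepsilon$ to the error. ∎

### A.7 Proof of Theorem 5

**(a)** Apply Theorem 3 with $\beta=1000w$, or with $\beta=C\sqrt{\log N/\mathcal I}$. If the chosen value exceeds $1$, there is nothing to prove for it.

In the first case, $\beta N\ge\sqrt N$, so $\mathcal E_w\le\delta^2$ for large $N$. In the second case, $\beta\le1$ forces $D\ge5$, and a large enough $C$ gives $\mathcal E_w\le\mathcal E_\infty\le\delta^2$. In both cases, one network is admissible for both $\delta_0$ and $q$.

At level $r_{\min}$, we have $\mathbb E|U|\le\sqrt2N\sigma_{\min}\to0$, uniformly in $D\ge2$. The ball of radius $\frac14$ therefore has probability $1-o(1)$ under one target and $o(1)$ under the other. No output law is within $0.1$ of both.

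**(b)** For finite $w$, the hypothesis gives $D\ge5$, and Eq. (5) gives $\mathcal E_\infty\le4\delta^2$. For $w=\infty$ this bound is immediate. Apply Theorem 4 with $\varepsilon=1/60$ and $T=2a\log N$. Its condition on the residual holds for large $N$ because $a\ge2$.

**(c)** Fix a unit vector $y_0$ and define

$$
\hat f(x,r)=\sigma^{-1}\big(x-y_0\,\mathbf 1\{|x|>e^w\sigma\sqrt N\}\big).
$$

This network is exact for $\delta_0$ on the window. Suppose the initial point satisfies $|x_0|>e^w\sigma_{\max}\sqrt N$ and $x_0\cdot y_0\ge0$. With $\lambda=r/r_{\max}$, the path

$$
x=\lambda x_0+(1-\lambda)y_0
$$

satisfies $|x|\ge\lambda|x_0|>e^w\sigma\sqrt N$. It therefore solves the ODE, and it ends with $x\cdot y_0\ge1-r_{\min}/r_{\max}\ge\frac12$.

Since $w\le D^{-1/2}$, the initial event has probability at least

$$
\tfrac12\;\mathbb P(\chi_N^2\ge N)\;\mathbb P\big(\chi_D^2<De^{-2/\sqrt D}\big).
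$$

Each probability is positive and continuous in its parameter on $[2,\infty)$, and has a positive limit by the central limit theorem. The product is therefore bounded below by a universal constant. ∎
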